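# Does Pure Exploitation Have to Pay for Its Features? Dimension-Free Regret in Exogenous MDPs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous MDP (Exo-MDP), known dynamics are driven by random inputs that the agent cannot influence. Greedy algorithms have sublinear regret in this model, but existing guarantees either require planning over all endogenous states or grow polynomially with the dimension $d$ of the value function class. We show that, with finitely many actions, neither cost is necessary.

Assuming only post-decision linear realizability and a spanning anchor set, we give a polynomial-time greedy algorithm whose regret over $K$ episodes of horizon $H$ has leading term $\widetilde O(H^2\sqrt{mK})$. Here $m$ is the dimension of a summary of the exogenous history, and $m=|\Xi|$ for a Markov chain on a finite set $\Xi$. The inputs may be continuous and non-Markov, and no Bellman closure is needed. We prove a matching lower bound.

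If the learner can draw synthetic inputs from a dominating distribution, as it always can for finite $\Xi$, the whole regret bound depends on $d$ only logarithmically. Otherwise it has an additive term polynomial in $d$, and we prove that no polynomial-time learner can avoid such a term. Given a covering sampler and an optimization oracle, the guarantee extends to nonlinear classes, with doubly logarithmic dependence on their covering numbers.

## 1 Introduction

An inventory or storage operator usually knows how the system responds to demands and prices, but does not know their distribution. Exo-MDPs model this situation (Sinclair et al., 2023). The operator has two resources. Real input *traces* are scarce, since each takes a day or a season to collect. Replaying a stored trace under another policy costs only computation.

Liang, Cheng, Sinclair and Du (2026) ask whether pure exploitation suffices in this model under linear function approximation (LFA). Their algorithm, LSVI-PE, runs least squares on $N$ anchor states whose Gram matrix has smallest eigenvalue $\lambda_0$. Under Bellman-closed feature transport conditions, their regret bounds are

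$$\widetilde O\big((\sqrt{N/\lambda_0}+\sqrt d)\,|\Xi|H\sqrt K\big)\qquad\text{and}\qquad\widetilde O\big((H+\sqrt{N/\lambda_0})\,|\Xi|H\sqrt K\big).$$

Since $N/\lambda_0\ge d$, richer features require more data in both bounds. Tabular planning has leading regret $\widetilde O(H^2\sqrt{|\Xi|K})$ (Maran et al., 2026), but it enumerates the endogenous states. Features are introduced to save computation, yet the bounds charge for them in samples. This suggests a question:

> *Can pure exploitation have both the running time of function approximation and the regret of exact tabular planning?*

### Our contributions

**Dimension-free regret in polynomial time.** For finite action sets, the answer is yes. In the finite-input model of Liang et al., our algorithm has expected regret
$$\widetilde O\big(H^2\sqrt{|\Xi|K}+H^{10}|\Xi|\big).$$
It needs none of their transport or cone assumptions, and $d$, $N$ and $\lambda_0$ appear only inside logarithms. Theorem 1 proves this for general inputs, with $m$ in place of $|\Xi|$.

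**Extension to nonlinear classes.** Theorem 2 treats any value class with an optimization oracle, given a sampler that covers the relevant states. The complexity of the class and the distribution mismatch cost computation, and affect the regret only through logarithms.

**Two impossibility results.** Every learner has worst-case regret $\Omega(H^2\sqrt{mK})$, even with two actions (Theorem 3). Without synthetic inputs, every polynomial-time learner must also pay $d^{\Omega(1)}$ (Theorem 4). The second bound uses no complexity-theoretic assumption.

**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 develops the two basic tools. Section 5 gives the algorithm and the main theorems, and Section 6 concludes. All proofs are in the appendices.

## 2 Related work

**Exo-MDPs.** Sinclair et al. (2023) bound the error of policy search in terms of the size of the policy class. Wan et al. (2024) obtain minimax rates for i.i.d. inputs in terms of an effective dimension. Maran et al. (2026) prove regret $\widetilde O(H^2\sqrt{|\Xi|K}+H^3|\Xi|^2)$ for finite Markov inputs. Pla et al. (2026) remove the dependence on $|\Xi|$ for i.i.d. inputs. The last three works plan over a finite endogenous space. Our post-decision model and anchors come from Liang et al. (2026), the closest work, who list richer function classes and continuous inputs as open directions.

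**Simulation with function approximation.** Reusing random inputs across policies goes back at least to Kearns et al. (1999) and Ng and Jordan (2000). Their sample bounds grow with the complexity of the policy class. Sparse sampling (Kearns et al., 2002) needs no class but takes time exponential in $H$. Glasserman and Yu (2004) study how many paths regression Monte Carlo needs as the basis grows. Under all-policy linear realizability, efficient algorithms are known with a simulator (Weisz et al., 2022) and with offline trajectories (Zheng, 2026). Both use a number of samples polynomial in $d$.

**Techniques used here.** Our algorithm combines several known ideas:

- backward policy search (Bagnell et al., 2003);
- exponential weights at each state (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019), which averages evaluation errors (Vieillard et al., 2020);
- max-norm fitting (Guestrin et al., 2001) and constraint sampling (de Farias and Van Roy, 2004);
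- approachability (Blackwell, 1956), in the form used for multicalibration (Lee et al., 2022).

Amortila et al. (2024) use a max-norm-like regression to keep distribution shift from amplifying approximation error. Lemma 1 builds on the observation of Weisz et al. (2023) that realizability forces linear dynamics on the states where actions matter. What is new here is a fitting rule whose errors cancel across iterations at individual states, at a rate independent of the function class.

## 3 Preliminaries and problem setting

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\widetilde O$ hides factors polylogarithmic in the problem parameters. Spaces are standard Borel, and all maps and selections are measurable.

**MDPs with exogenous inputs.** Each episode has an independent trace $\boldsymbol\xi=(\xi_1,\dots,\xi_H)\in\Xi^H$, generated by unknown kernels $\mathbb P_h(\cdot\mid\xi_{1:h-1})$. A known map gives a summary $z_h=\psi_h(\xi_{1:h})\in\mathbb R^m$ with $\|z_h\|_2\le1$. From a fixed $y_0$, the system evolves by
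$$x_h=g(y_{h-1},\xi_h),\qquad s_h=(x_h,z_h),\qquad y_h=f(x_h,a_h).$$
The agent observes $\xi_h$, picks $a_h$ from a set $\mathcal A$ of size $A$, and receives $r(s_h,a_h)\in[0,1]$. We call $y_h$ the *post-decision state*. The learner can evaluate $f,g,r$ at any argument. These maps, and the features below, may depend on $h$.

**Value functions.** A *policy* maps $(h,s_h)$ to a distribution over actions. A *strategy* may use the whole history. Let $G_h^\pi(y;\boldsymbol\xi)\in[0,H]$ be the reward collected after stage $h$ when we set $y_h=y$ and run the policy $\pi$ on the trace $\boldsymbol\xi$. We call this computation a *replay*.

**Assumption 1 (Post-decision LFA).** A feature map $\phi$ into the unit ball of $\mathbb R^d$ and a number $B\ge1$ are known. For every policy $\pi$ and stage $h$, some $W_h^\pi\in[-B,B]^{d\times m}$ satisfies
$$\mathbb E[G_h^\pi(y;\boldsymbol\xi)\mid\xi_{1:h}]=\phi(y)^\top W_h^\pi z_h=:U_h^\pi(y,z_h)$$
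for every $y$ and every history $\xi_{1:h}$.

It suffices to assume this for deterministic policies, because randomized policies are mixtures of them and the class is compact and convex.

**Assumption 2 (Anchor set).** For each $h$, states $y_h(1),\dots,y_h(N)$ are known such that every feature vector can be written as $\phi(y)=\sum_i\alpha_i(y)\phi(y_h(i))$ with $|\alpha_i(y)|\le L/N$. The number $L\ge1$ is known. We set $y_0(i)=y_0$.

For a finite Markov chain, let $z_h$ be the indicator vector of $\xi_h$. Then Definition 2 of Liang et al. gives Assumption 1 with $m=|\Xi|$ and $B=\sqrt d$, and their anchor condition gives Assumption 2 with $L=N/\sqrt{\lambda_0}$. Assumption 1 also allows continuous shocks modulated by $m$ observed regimes. With $m=1$, it covers MDPs with linear $Q^\pi$ functions, written as known maps of independent noise of unknown law (add the reward as a feature).

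For a function $F(y,z)$ and $s=(x,z)$, put
$$Q_F(s,a)=r(s,a)+F(f(x,a),z).$$
Let $Q_h^\pi=Q_{U_h^\pi}$ and $V_h^\pi(s)=\langle\pi_h(s),Q_h^\pi(s,\cdot)\rangle$. Write $J$ for expected total reward. For any strategy $\pi'$ and policy $\pi$, telescoping gives the performance difference identity (Kakade and Langford, 2002):
$$J(\pi')-J(\pi)=\sum_{h=1}^H\mathbb E^{\pi'}\big[Q_h^\pi(s_h,a_h)-V_h^\pi(s_h)\big].\tag{1}$$
In particular, the deterministic policy $\pi^\star$ obtained by backward induction is optimal among all strategies.

**Online learning.** The expected cumulative regret $\mathrm{CR}(K)$ is $KJ(\pi^\star)$ minus the expected reward collected in $K$ episodes. *Polynomial time* means polynomially many evaluations of the known maps, elementary real operations, and linear programs of polynomial size.

**Definition 1 (Reference sampler).** A reference sampler with known ratio $\Gamma$ draws pairs $(\xi,z)$, with $z$ in the range of $\psi_h$, from a law $\mathbb Q_h$ such that $\mathrm{Law}(\xi_h,z_h)\le\Gamma\,\mathbb Q_h$.

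Such a sampler need not approximate the true process. For a finite Markov chain, the uniform law works with $\Gamma=|\Xi|$. We give results both with and without a sampler.

**Remark 1.** Liang et al. also allow continuous actions and arbitrarily chosen initial inputs. We take finite actions and i.i.d. traces. If actions lie in a cube of fixed dimension and $Q^{\pi^\star}$ is Lipschitz in the action, then by (1) a grid of polynomial size adds only $O(H)$ regret.

## 4 Pure exploitation by replay

### 4.1 Anchors cover every state at which actions matter

Define the set of *consequential* states
$$\mathcal R_h=\{s:\ Q_h^\pi(s,a)\ne Q_h^\pi(s,a')\text{ for some }\pi,a,a'\}.$$

**Lemma 1 (Coverage).** *Under Assumptions 1 and 2, let $\mu_h$ be the law of $(g(y_{h-1}(i),\xi_h),z_h)$, where $i$ is uniform on $[N]$. For every strategy $\pi'$ and measurable set $E$,*
$$\Pr\nolimits^{\pi'}(s_h\in E\cap\mathcal R_h)\le C\mu_h(E)\tag{2}$$
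*with $C=L$. If $(\xi_h,z_h)$ is drawn from a reference sampler in the definition of $\mu_h$, then (2) holds with $C=L\Gamma$.*

We call independent draws from $\mu_h$ *probes*. With a reference sampler, probes use no real data.

For finite Markov inputs, Lemma 1 shows that at most $N|\Xi|$ reachable states per stage are consequential. Exact realizability is therefore quite rigid in that case. For continuous inputs $\mu_h$ can be nonatomic, and the learner has to generalize across states.

### 4.2 Warm-up: fitting by constraints

Fix a stage $h$, a policy $\pi$, a list of $M$ probes, and a batch of traces $\boldsymbol\xi^1,\dots,\boldsymbol\xi^b$ independent of these. Let $\Lambda=\sum_jz_h^j(z_h^j)^\top$, with pseudoinverse $\Lambda^+$. For $s=(x,z)$ and a confidence parameter $\iota\ge1$, define
$$\ell(s)=\begin{cases}\min\{1,z^\top\Lambda^+z\}&z\in\operatorname{range}\Lambda,\\1&\text{otherwise,}\end{cases}\qquad w(s)=H\sqrt{\iota\,\ell(s)}.$$
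Call $s$ *served* if $\ell(s)<1$. A served probe receives the labels
$$Y(s,a)=r(s,a)+\sum_{j=1}^b(z^\top\Lambda^+z_h^j)\,G_h^\pi(f(x,a);\boldsymbol\xi^j),$$
where each replay uses fresh randomness for its actions. The same traces label every probe, and the regression involves only the $m$ exogenous coordinates.

A function $F$ is *consistent* if, for all actions,
$$0\le Q_F\le H\ \text{ at all probes},\qquad|Q_F-Y|\le w\ \text{ at all served probes}.$$

**Lemma 2 (Labels).**

1. *Condition on $\pi$, the probes and the prefixes $\xi^j_{1:h}$. At a served probe, $Y-Q_h^\pi$ is centered and sub-Gaussian with variance proxy $H^2\ell/4$. The function $U_h^\pi$ is consistent except with probability $2MAe^{-2\iota}$. When it is, every consistent $F$ satisfies $|Q_F-Q_h^\pi|\le\min\{2w,H\}$ at all probes.*
2. *If $z$ is the stage-$h$ summary of an independent trace, then $\mathbb E\,\ell\le2m/(b+1)$.*

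A consistent fit is thus about as accurate as the labels at every probe. Constraint sampling extends this accuracy to all states outside a set of $\mu_h$-mass $\widetilde O(dm/M)$. The dimension and the mismatch $C$ affect only the probability of this exceptional set, and more probes shrink it. By contrast, extrapolating from the anchors can multiply the label error by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020).

Using this fit in a backward pass, with $n/H$ traces per stage, gives an error of order $H^{5/2}\sqrt{m/n}$. To reach the optimal rate, each trace must contribute to all stages.

## 5 Linear function approximation

### 5.1 Algorithm

We call the algorithm **B**alanced **P**olicy **I**teration with **P**ure **E**xploitation (BPI-PE). It works with a class $\mathcal F$, which in the linear case is
$$\mathcal F=\{(y,z)\mapsto\phi(y)^\top Wz:\ W\in[-B,B]^{d\times m}\}.$$
Given $n$ traces and a probe count $M$, set
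$$\Delta=H\sqrt{m/n},\qquad T=H^8,\qquad\eta=\frac1{T\Delta},\qquad\tau=4H^3\Delta,\qquad\iota=\log(4nHTMA).$$

**High-level intuition.** Phase I is the backward pass of Section 4.2. It discards clearly inferior actions. Phase II runs $T$ rounds of soft policy iteration on stored traces, and each round uses one batch for all stages. The labels in one round have error about $\sqrt T\Delta$, so the errors must average out over rounds. Label errors do, but the errors of arbitrary consistent fits need not. We therefore choose each fit to offset the residuals accumulated so far.

**Tests and residuals.** At each stage, a *test* $\omega$ consists of a probe $s$, a sign, and either an action $a$ or the symbol $\circ$. In round $t$, its vector $p_\omega^t\in\mathbb R^{\mathcal A}$ is the signed basis vector $\pm e_a$ in the first case and $\pm\pi_h^t(s)$ in the second. With superscripts marking the round, define
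$$\rho_\omega^t(F)=\big\langle p_\omega^t,\ Q_F(s,\cdot)-Y^t(s,\cdot)\big\rangle,\qquad\kappa_\omega^t=\frac{\tanh(\eta w^t(s))}{w^t(s)}.$$
We set $\rho_\omega^t=0$ if $s$ is not served, and $\kappa_\omega^t=\eta$ if $w^t(s)=0$.

> **Algorithm 1: BPI-PE**
>
> **Input:** $n$ traces, and two independent lists of $M$ probes for each stage. The probes are independent of the batches below.
>
> **Phase I** (first probe lists). For $h=H,\dots,1$:
>
> 1. Label the probes for $\pi^0_{h+1:H}$, using $\lfloor n/(4H)\rfloor$ unused traces.
> 2. Choose any consistent $F_h^0\in\mathcal F$, and let $\pi_h^0$ be greedy for $Q_{F_h^0}$.
> 3. Define the shortlist $\mathcal A_h(s)=\{a:Q_{F_h^0}(s,a)\ge\max_{a'}Q_{F_h^0}(s,a')-\tau\}$.
>
> **Phase II** (second probe lists). Give every test the weight $\lambda_\omega^1=1$. For $t=1,\dots,T$:
>
> 4. Define $\pi_h^t(a\mid s)\propto\mathbf 1\{a\in\mathcal A_h(s)\}\exp\big(\eta\sum_{i=1}^{t-1}Q_{F_h^i}(s,a)\big)$.
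> 5. Label the probes of every stage for $\pi^t$, using one batch of $\lfloor n/(4T)\rfloor$ unused traces.
> 6. For each $h$, choose a consistent $F_h^t\in\mathcal F$ that minimizes $\sum_\omega\lambda_\omega^t\kappa_\omega^t\rho_\omega^t(F)$, where the sum runs over the stage-$h$ tests. Set $\lambda_\omega^{t+1}=\lambda_\omega^t\big(1+\kappa_\omega^t\rho_\omega^t(F_h^t)\big)$.
>
> **Output:** $\hat\pi_h(s)\in\arg\max_{a\in\mathcal A}Q_{\bar F_h}(s,a)$, where $\bar F_h=\frac1T\sum_{t=1}^TF_h^t$.

If no consistent function exists, choose any member of $\mathcal F$ and keep the weights unchanged. The batches use at most $n/2$ traces in total.

**Exploration-free design.** The online learner reruns Algorithm 1 whenever its number of traces $n$ is a power of two with $n\ge4Tm$. Before the first run it acts greedily for $W=0$. Every real action therefore maximizes $r(s,a)+\phi(f(x,a))^\top\bar W_hz$ for the current matrix $\bar W_h$. Softmax policies are used only in replays.

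**Computational efficiency.** In the linear case, steps 2 and 6 are linear programs with $dm$ variables and $O(MA+dm)$ constraints. Shortlists and policies are stored through their matrices and evaluated on demand.

### 5.2 Regret analysis

**Theorem 1 (Dimension-free regret).** *Suppose Assumptions 1 and 2 hold.*

*(a) With a reference sampler, BPI-PE runs in time polynomial in $d,m,A,H,N,L,\Gamma,K,\log B$, and*
$$\mathrm{CR}(K)\le\widetilde O\big(H^2\sqrt{mK}+H^{10}m\big).$$

*(b) Without a sampler, it runs in time polynomial in $d,m,A,H,N,K,\log B$, and*
$$\mathrm{CR}(K)\le\widetilde O\big(H^2\sqrt{mK}+H^{11}Ldm\big).$$

For finite Markov inputs, part (a) always applies. In part (b), stored traces supply the probes. We have not optimized the powers of $H$ in the additive terms.

Theorem 1 follows from a result that does not need linearity in the endogenous state.

**Theorem 2 (General classes).** *Let $\mathcal F$ be compact in the supremum norm, with a $1/(12n)$-net of size $\mathcal N$. Suppose that:*

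1. *For every policy, stage, $y$ and history, $\mathbb E[G_h^\pi(y;\boldsymbol\xi)\mid\xi_{1:h}]=U_h^\pi(y,z_h)$, where $U_h^\pi\in\mathcal F$ is linear in $z$.*
2. *The probe laws satisfy (2) with some $C\ge1$, for measurable sets $\mathcal R_h$ containing all consequential states.*

*Then, for $n\ge4Tm$, Algorithm 1 satisfies*
$$\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\le O(\iota)\left(H^2\sqrt{\frac mn}+\frac{H^{10}m}{n}+\frac{H^{11}C(1+\log\mathcal N)}{M}\right).$$

Linearity in $z$ is automatic for independent, finite Markov, and Markov-modulated inputs. If probes can be generated without data, take $M=\lceil nHC(1+\log\mathcal N)\rceil$. The last term is then absorbed, and the bound depends on coverage and on the class only through $\log C$ and $\log(1+\log\mathcal N)$. The algorithm makes $H(T+1)$ calls to an oracle that minimizes a linear function of finitely many values of $F$ under interval constraints.

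### 5.3 Impossibility: the rate is optimal and the additive term is needed

**Theorem 3 (Statistical lower bound).** *Let $H\ge2$, $m\ge5$ and $K\ge H^2m$. There is a family of instances satisfying Assumptions 1 and 2, with $A=2$, $N=L=d\le16H+2$ and $B=O(H)$, on which every learner has worst-case regret $\Omega(H^2\sqrt{mK})$. The family has a common reference sampler with $\Gamma=O(1)$.*

Thus the leading term of Theorem 1 is minimax optimal for this model, up to logarithms. The construction uses summaries that are not indicator vectors, so we do not claim that $H^2$ is optimal for the subclass of finite Markov chains.

For the next result, the learner accesses $g$ only by evaluating it.

**Theorem 4 (Computational lower bound).** *Fix an integer $p\ge1$ and let $H=3p+2$. For infinitely many $d$, there is a family of instances satisfying Assumptions 1 and 2, with $m=B=1$, $A,N,L\le d$ and $\log|\Xi|=O_p(\log d)$, such that for $K=\lfloor d^{1/(15H)}\rfloor$:*

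1. *Every learner that has no sampler and evaluates $g$ at most $d^p$ times has $\mathrm{CR}(K)\ge K/2$ on some instance.*
2. *With no limit on evaluations, BPI-PE has $\mathrm{CR}(K)=O_p(\sqrt K\log d)$ on every instance.*

So without a sampler, no polynomial-time algorithm has regret $\mathrm{poly}(H,m)\cdot\widetilde O(\sqrt K)$. Some power of $d$ must remain in Theorem 1(b), and the reason is computational.

## 6 Conclusion

In Exo-MDPs with finitely many actions, pure exploitation can use a large value function class without paying for it in the leading term of the regret. Real traces are needed to learn the exogenous process, and replays handle generalization across endogenous states. Two questions remain: the smallest possible additive terms, and whether the same guarantee holds for exponentially large action sets accessed through an optimization oracle.

## References

- Abbasi-Yadkori, Bartlett, Bhatia, Lazić, Szepesvári, Weisz (2019). POLITEX: Regret bounds for policy iteration using expert prediction. ICML.
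- Amortila, Cao, Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT.
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. Pacific J. Math.
- de Farias, Van Roy (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. Math. Oper. Res.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. Math. Oper. Res.
- Glasserman, Yu (2004). Number of paths versus number of basis functions in American option pricing. Ann. Appl. Probab.
- Guestrin, Koller, Parr (2001). Max-norm projections for factored MDPs. IJCAI.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
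- Kautz, Singleton (1964). Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. NeurIPS.
- Kearns, Mansour, Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Lee, Noarov, Pai, Roth (2022). Online minimax multiobjective optimization: Multicalibeating and other applications. NeurIPS.
- Liang, Cheng, Sinclair, Du (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.
- Maran, Salaorni, Restelli (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
- Ng, Jordan (2000). PEGASUS: A policy search method for large MDPs and POMDPs. UAI.
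- Pla, Richard, Abeille, Perchet (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
- Sinclair et al. (2023). Hindsight learning for MDPs with exogenous inputs. ICML.
- Vieillard et al. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. NeurIPS.
- Wan, Sinclair, Shah, Wainwright (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
- Weisz, György, Kozuno, Szepesvári (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. arXiv:2210.15755.
- Weisz, György, Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

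## A Proofs for Section 4

### A.1 Proof of Lemma 1

For $h=1$, the measure $\mu_1$ is the law of $s_1$. Let $h\ge2$ and fix a history $\xi_{1:h-1}$. Let $\nu_y$ be the conditional law of $(g(y,\xi_h),z_h)$. Then
$$U_{h-1}^\pi(y,z_{h-1})=\int V_h^\pi\,d\nu_y.$$
Fix $y$ and define the signed measure $\nu=\nu_y-\sum_i\alpha_i(y)\nu_{y_{h-1}(i)}$. Assumptions 1 and 2 give $\int V_h^\pi\,d\nu=0$ for every policy.

Fix $\pi,a,a'$ and put $D=Q_h^\pi(\cdot,a)-Q_h^\pi(\cdot,a')$. Consider two policies that follow $\pi$ after stage $h$. At stage $h$, one plays $a$ on a set $E$ and $a'$ elsewhere, and the other always plays $a'$. Subtracting their identities gives $\int_ED\,d\nu=0$. This holds for every measurable $E$, so $\nu$ vanishes on every measurable subset of $\{D\ne0\}$.

The function $D$ is affine in $W_h^\pi$, and the matrices of finitely many policies affinely span all the others. Hence $\mathcal R_h$ is a finite union of sets $\{D\ne0\}$. It is therefore measurable, and
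$$\nu_y(E\cap\mathcal R_h)=\sum_i\alpha_i(y)\,\nu_{y_{h-1}(i)}(E\cap\mathcal R_h)\le\frac LN\sum_i\nu_{y_{h-1}(i)}(E).$$
The right side does not depend on $y$. Taking $y=y_{h-1}$ and averaging over histories proves (2). The last claim follows from Definition 1. ∎

### A.2 Proof of Lemma 2

*Part 1.* At a served probe, the coefficients $c_j=z^\top\Lambda^+z_h^j$ satisfy $\sum_jc_jz_h^j=z$ and $\sum_jc_j^2=\ell$. The replay returns are conditionally independent, lie in $[0,H]$, and have means $U_h^\pi(f(x,a),z_h^j)$. Linearity in $z$ shows that $Y$ has mean $Q_h^\pi$. Hoeffding's lemma gives the variance proxy, so
$$\Pr(|Y-Q_h^\pi|>w)\le2e^{-2\iota}.$$
A union bound gives the consistency of $U_h^\pi$. The final claim is the triangle inequality at served probes. At the other probes it follows from $Q_F,Q_h^\pi\in[0,H]$ and $w\ge H$.

*Part 2.* Add $z$ to the batch. The $b+1$ leverage scores of the enlarged sample are exchangeable and sum to its rank, which is at most $m$. If $z\notin\operatorname{range}\Lambda$, its score is $1$. Otherwise its score is $u/(1+u)$, where $u=z^\top\Lambda^+z$. In both cases the score is at least $\ell/2$. ∎

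## B Proofs of regret bounds in Section 5

We work under the hypotheses of Theorem 2, so $1/n\le\Delta\le H$. Superscript $0$ refers to Phase I. When the stage is fixed, we omit it from $w$ and $\ell$. Define
$$\delta_h^t(s)=Q_{F_h^t}(s,\cdot)-Q_h^{\pi^t}(s,\cdot),\qquad\epsilon_h(s)=2\iota\Delta+\frac1T\sum_{t=1}^T\big(\eta\,w^t(s)^2+H\ell^t(s)\big).$$
The quantities $w^t,\ell^t,\epsilon_h$ depend on $s$ only through $z$, whose law is the same under every strategy. Averaging over the batches and an independent $z_h$, Lemma 2 gives
$$\mathbb E(w^0)^2\le8\iota H\Delta^2,\qquad\mathbb E(w^t)^2\le8\iota T\Delta^2\ \ (t\ge1),\qquad\mathbb E\,\epsilon_h\le10\iota\Delta+\frac{8HTm}n.\tag{3}$$

### B.1 Errors cancel at the probes

**Lemma 3.** *With probability $1-O(1/n)$, the following hold at every stage. Each fit satisfies $\|\delta_h^t\|_\infty\le\min\{2w^t,H\}$ at its own probes. At every Phase II probe,*
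$$\Big\|\frac1T\sum_{t=1}^T\delta_h^t\Big\|_\infty\le\epsilon_h,\qquad\Big|\frac1T\sum_{t=1}^T\langle\pi_h^t,\delta_h^t\rangle\Big|\le\epsilon_h.$$

*Proof.* By Lemma 2 and a union bound, the true value function is consistent in every fit, except with probability $2H(T+1)MAe^{-2\iota}=O(1/n)$. This gives the first claim.

Fix $h$. Let $\mathcal G_t$ be generated by the probes, Phase I, all rounds before $t$, and the prefixes $\xi_{1:h}$ of the traces in batch $t$. Then $\pi^t,\lambda^t,\kappa^t,w^t$ are $\mathcal G_t$-measurable. Write $U^t=U_h^{\pi^t}$, and let $E_t$ be the event that $U^t$ is consistent. Lemma 2 gives $\Pr(E_t^c\mid\mathcal G_t)\le T^{-2}$.

Up to sign, $\rho_\omega^t(U^t)$ is a convex combination of label errors with $\mathcal G_t$-measurable coefficients. By Lemma 2 and Jensen's inequality, it is conditionally centered and sub-Gaussian with variance proxy $w^t(s)^2$.

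*Residuals of the fits.* The weights stay positive, because $|\kappa_\omega^t\rho_\omega^t(F)|<1$ for consistent $F$. Put
$$\Psi^t=\sum_\omega\lambda_\omega^t,\qquad Z_t=\frac1{\Psi^t}\sum_\omega\lambda_\omega^t\kappa_\omega^t\rho_\omega^t(U^t).$$
Then $\mathbb E[Z_t\mid\mathcal G_t]=0$. Since $\kappa_\omega^tw^t(s)\le1$, we also have $\mathbb E[Z_t^2\mid\mathcal G_t]\le1$. On $E_t$, the minimization in step 6 gives $\Psi^{t+1}\le\Psi^t(1+Z_t)$. By Cauchy–Schwarz,
$$\mathbb E[(1+Z_t)\mathbf 1_{E_t}\mid\mathcal G_t]\le1+\mathbb E[|Z_t|\mathbf 1_{E_t^c}\mid\mathcal G_t]\le1+1/T.$$
There are at most $4MA$ tests. Iterating yields
$$\mathbb E[\Psi^{T+1}\mathbf 1_{E_1\cap\dots\cap E_T}]\le4eMA.$$
By Markov's inequality, on $\bigcap_tE_t$ we have $\Psi^{T+1}\le e^\iota$, except with probability $4eMAe^{-\iota}$.

For $|\rho|\le w$ and $\kappa=\tanh(\eta w)/w$, convexity gives
$$e^{\eta\rho}\le\cosh(\eta w)(1+\kappa\rho)\le e^{\eta^2w^2/2}(1+\kappa\rho).$$
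Multiplying over rounds and using $\lambda_\omega^{T+1}\le e^\iota$, we obtain for every test
$$\sum_t\rho_\omega^t(F_h^t)\le\frac\iota\eta+\frac\eta2\sum_tw^t(s)^2.\tag{4}$$

*Residuals of the true values.* The partial products of $\exp\big(-\eta\rho_\omega^t(U^t)-\eta^2w^t(s)^2/2\big)$ form a supermartingale. So, except with probability $4MAe^{-\iota}$, every test satisfies
$$-\sum_t\rho_\omega^t(U^t)\le\frac\iota\eta+\frac\eta2\sum_tw^t(s)^2.\tag{5}$$

In a round where $s$ is served, $\rho_\omega^t(F_h^t)-\rho_\omega^t(U^t)=\langle p_\omega^t,\delta_h^t(s)\rangle$. In any other round, $\langle p_\omega^t,\delta_h^t(s)\rangle\le H=H\ell^t(s)$. Adding (4) and (5) and dividing by $T$ gives
$$\frac1T\sum_t\langle p_\omega^t,\delta_h^t(s)\rangle\le\epsilon_h(s).$$
The tests include both signs, so this proves the second claim. Summed over stages, the failure probabilities are $O(1/n)$. ∎

### B.2 From probes to other states

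For a slack $\sigma\ge0$, consider these conditions on a state:
$$\|\delta_h^t\|_\infty\le\min\{2w^t,H\}+\sigma\qquad(0\le t\le T),\tag{6}$$
$$\Big\|\frac1T\sum_{t=1}^T\delta_h^t\Big\|_\infty\le\epsilon_h+\sigma,\qquad\Big|\frac1T\sum_{t=1}^T\langle\pi_h^t,\delta_h^t\rangle\Big|\le\epsilon_h+\sigma.\tag{7}$$
Call a state *good* if they hold with $\sigma=\Delta$. Let $\mathcal D_h$ be the set of states in $\mathcal R_h$ that are not good.

**Lemma 4.** *There is an event $\mathcal E$ of probability $1-O(1/n)$ on which, for every stage and strategy,*
$$\Pr\nolimits^{\pi'}(s_h\in\mathcal D_h)\le\beta:=\frac{C\,\big(2(T+1)\log\mathcal N+2\iota\big)}M.$$

*Proof.* Fix $h$. Condition on Phase I and on the traces in all batches. This fixes the shortlists and the functions $w^t,\epsilon_h$. The Phase II probes of stage $h$ remain independent with law $\mu_h$.

Any tuple of functions $(F^t,U^t)_{t=1}^T$ defines errors $Q_{F^t}-Q_{U^t}$, and defines policies through step 4. Say that a state *passes* for the tuple with slack $\sigma$ if (7) holds and (6) holds for $t\ge1$.

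Suppose that two tuples differ by at most $\zeta=1/(12n)$ in each component. Their errors differ by at most $2\zeta$, and their softmax exponents differ by at most $\eta T\zeta=\zeta/\Delta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so their policies differ by at most $2\zeta/\Delta$ in $\ell_1$. If a state passes for one tuple with slack $\sigma\le\Delta$, its errors for that tuple are at most $2H$. Moving to the other tuple then changes each left side by at most
$$2\zeta+4H\zeta/\Delta\le\Delta/2,$$
where we used $1/n\le\Delta$ and $H/n\le\Delta^2$. So the state passes for the other tuple with slack $\sigma+\Delta/2$.

There are $\mathcal N^{2T}$ tuples from the net. Consider one whose failure set, at slack $\Delta/2$, has $\mu_h$-mass above $(2T\log\mathcal N+\iota)/M$. The probability that all probes pass for it is at most $\mathcal N^{-2T}e^{-\iota}$. Hence, except with probability $e^{-\iota}$, this happens for no such tuple.

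By Lemma 3, all probes pass for the actual tuple with slack $0$. They therefore pass for a nearest net tuple with slack $\Delta/2$. Outside a set of mass at most $(2T\log\mathcal N+\iota)/M$, states pass for that net tuple with slack $\Delta/2$, and so for the actual tuple with slack $\Delta$.

For $t=0$, condition only on the batches and apply the same argument to the pair $(F_h^0,U_h^{\pi^0})$ and the Phase I probes. The exceptional mass is at most $(2\log\mathcal N+\iota)/M$. Add the two masses, apply (2), and take a union bound over stages. ∎

### B.3 The shortlists

Fix the output of the algorithm. In this subsection, expectations are over a new episode. Define
$$\chi_h(s)=\frac{2w^0(s)^2}{H^2\Delta}+H\,\mathbf 1\{s\in\mathcal D_h\},\qquad X=\sum_h\sup_{\pi'}\mathbb E^{\pi'}\chi_h(s_h).$$
Define functions of $(x_h,\xi_{1:h})$ by $\bar\chi_{H+1}=0$ and
$$\bar\chi_h=\chi_h(s_h)+\max_a\mathbb E[\bar\chi_{h+1}\mid x_h,\xi_{1:h},a_h=a].$$
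Then $\mathbb E^{\pi'}\bar\chi_h\le X$ for every strategy. To see this, follow $\pi'$ until stage $h$ and take the maximizing actions from then on.

**Lemma 5.**

1. *If a policy $\pi$ uses only shortlisted actions and $a\in\mathcal A_h(s_h)$, then $|Q_h^\pi(s_h,a)-V_h^{\pi^0}(s_h)|\le2H\tau+\bar\chi_h$.*
2. *Some deterministic policy $\pi^\dagger$ uses only shortlisted actions and satisfies $J(\pi^\star)-J(\pi^\dagger)\le HX$.*

*Proof.* Let $D_h(s,a)=Q_h^{\pi^0}(s,a)-V_h^{\pi^0}(s)$. At a good state, Phase I estimates the difference between any two action values to within
$$4w^0+2\Delta\le4H^2\Delta+\frac{2(w^0)^2}{H^2\Delta}\le\frac\tau H+\chi_h.\tag{8}$$
Since $\pi^0$ is greedy, it follows that
$$D_h(s,a)\le\tau/H+\chi_h(s)\ \text{ for all }a,\qquad|D_h(s,a)|\le2\tau+\chi_h(s)\ \text{ for }a\in\mathcal A_h(s).\tag{9}$$
These bounds also hold on $\mathcal D_h$, where $\chi_h\ge H$, and outside $\mathcal R_h$, where $D_h=0$. So they hold at every state.

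For any policy $\pi$, telescoping gives
$$Q_h^\pi(s_h,a)-V_h^{\pi^0}(s_h)=\mathbb E^\pi\Big[\sum_{j\ge h}D_j(s_j,a_j)\ \Big|\ x_h,\xi_{1:h},a_h=a\Big].\tag{10}$$
Part 1 follows from (9) and (10).

For part 2, let $\pi^\dagger$ follow $\pi^\star$ when its action is shortlisted, and $\pi^0$ otherwise. We claim that
$$V_h^{\pi^\star}(s_h)-Q_h^{\pi^\star}(s_h,\pi_h^\dagger(s_h))\le\bar\chi_h.$$
This is immediate on $\mathcal D_h$, outside $\mathcal R_h$, and wherever $\pi^\dagger$ agrees with $\pi^\star$. In the remaining case, the state is good and the optimal action is not shortlisted. Then (8) gives $D_h(s_h,\pi_h^\star(s_h))\le-\tau+\tau/H+\chi_h$. Using the first bound of (9) at later stages, (10) yields
$$V_h^{\pi^\star}(s_h)-V_h^{\pi^0}(s_h)\le-\tau+H\cdot\frac\tau H+\bar\chi_h=\bar\chi_h.$$
The claim follows because $Q_h^{\pi^\star}(s_h,\pi_h^0(s_h))\ge V_h^{\pi^0}(s_h)$. Now apply (1) with $\pi=\pi^\star$ and $\pi'=\pi^\dagger$. ∎

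### B.4 Proof of Theorem 2

Let $\bar Q_h=\frac1T\sum_{t=1}^TQ_h^{\pi^t}$ and $\bar V_h=\frac1T\sum_{t=1}^TV_h^{\pi^t}$.

*Exponential weights at one state.* Fix a good state $s=s_h$, and write $q^t=Q_{F_h^t}(s,\cdot)$ and $p^t=\pi_h^t(s)$. By (6) and Lemma 5, the range $R_t$ of $q^t$ over the shortlist satisfies
$$R_t\le4H\tau+2\bar\chi_h+4w^t+2\Delta\le u_h^t+2\bar\chi_h,\qquad u_h^t:=4w^t+18\sqrt T\Delta.$$
Jensen's inequality and Hoeffding's lemma give
$$0\le\frac1\eta\log\langle p^t,e^{\eta q^t}\rangle-\langle p^t,q^t\rangle\le\min\Big\{R_t,\frac{\eta R_t^2}8\Big\}\le\frac\eta2(u_h^t)^2+4\bar\chi_h.$$
For the last step, use the quadratic bound if $2\bar\chi_h\le u_h^t$, and the linear bound otherwise.

The logarithms telescope:
$$\sum_t\log\langle p^t,e^{\eta q^t}\rangle=\log\Big(\frac1{|\mathcal A_h(s)|}\sum_{a\in\mathcal A_h(s)}e^{\eta TQ_{\bar F_h}(s,a)}\Big).$$
The right side is at most the largest exponent, and at least that exponent minus $\log A$. Since $\eta T=1/\Delta$,
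$$0\le\max_{a\in\mathcal A_h(s)}Q_{\bar F_h}(s,a)-\frac1T\sum_t\langle p^t,q^t\rangle\le\Delta\log A+\frac\eta{2T}\sum_t(u_h^t)^2+4\bar\chi_h.\tag{11}$$

*Passing to true values.* The policy $\pi^\dagger$ is shortlisted, and $\hat\pi$ maximizes $Q_{\bar F_h}$ over all actions. Combining (7) with the two sides of (11) gives
$$\bar Q_h(s,\pi_h^\dagger(s))-\bar V_h(s)\le2(\epsilon_h+\Delta)+\Delta\log A+\frac\eta{2T}\sum_t(u_h^t)^2+4\bar\chi_h,$$
$$\bar V_h(s)-\bar Q_h(s,\hat\pi_h(s))\le2(\epsilon_h+\Delta)+\bar\chi_h.$$
Both inequalities extend to every state. On $\mathcal D_h$ their right sides are at least $H$, and outside $\mathcal R_h$ their left sides vanish.

*Summing over stages.* Average (1) over $\pi=\pi^1,\dots,\pi^T$, once with $\pi'=\pi^\dagger$ and once with $\pi'=\hat\pi$. Subtract the two identities and add part 2 of Lemma 5:
$$J(\pi^\star)-J(\hat\pi)\le\sum_h\mathbb E_{z_h}\Big[4\epsilon_h+4\Delta+\Delta\log A+\frac\eta{2T}\sum_t(u_h^t)^2\Big]+6HX.$$

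Now take the expectation over the run of the algorithm. By (3), each summand has mean $O(\iota\Delta+HTm/n)$. By (3) and Lemma 4,
$$\mathbb E[X\mathbf 1_{\mathcal E}]\le16\iota\Delta+H^2\beta.$$
Outside $\mathcal E$ the loss is at most $H$, which contributes $O(H/n)$. Altogether,
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]=O\big(\iota H\Delta+H^2Tm/n+H^3\beta\big).$$
Substituting $\Delta$, $T$ and $\beta$ proves the theorem. ∎

### B.5 Proof of Theorem 1

For the linear class, $|\phi^\top Wz|\le\sqrt{dm}\max_{i,j}|W_{ij}|$. An entrywise grid therefore gives $\log\mathcal N=O(dm\log(2Bndm))$. Lemma 1 supplies condition (2).

For part (a), draw the probes using the reference sampler, so that $C=L\Gamma$. Take $M=\lceil nHC(1+\log\mathcal N)\rceil$. Theorem 2 bounds the expected loss per episode by
$$\widetilde O\big(H^2\sqrt{m/n}+H^{10}m/n\big).$$

For part (b), take $M=\lfloor n/4\rfloor$. Reserve $2M$ traces that belong to no batch, and form one probe per stage from each. Then $C=L$, and the expected loss per episode is
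$$\widetilde O\big(H^2\sqrt{m/n}+H^{11}Ldm/n\big).$$

The traces are i.i.d. regardless of the actions taken. The policy computed from $n$ traces is used for at most $n$ episodes, and the episodes before the first run cost $O(H^9m)$. Summing over powers of two $n\le K$ proves both regret bounds.

Each run makes $O(nMAH)$ replays and solves $H(T+1)$ linear programs. A replay takes time polynomial in $H,A,d,m$. This proves the running time claims. ∎

## C Proofs of impossibility results

Notation introduced in each of these proofs is local to it.

### C.1 Proof of Theorem 3

**Inputs.** Let $m'=\lfloor m/5\rfloor$, $I=\lceil H^{1/3}\rceil$ and $\mathcal V=\{1/I,\dots,1\}^3$. Then $H\le|\mathcal V|\le8H$. Put
$$q(v,u)=\frac1{4H}+\frac{\|v-u\|_2^2}{12},\qquad\gamma=\frac1{80}\sqrt{\frac{m'}K}\le\frac1{80H}.$$
Instances are indexed by signs $\theta_{h,j,v}\in\{\pm1\}$, for $h<H$, $j\in[m']$ and $v\in\mathcal V$.

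The input is $\xi_h=(j_h,u_h,o_h)$. The pair $(j_h,u_h)$ is a fresh uniform element of $[m']\times\mathcal V$. Set $o_1=0$. Given the past, the coordinates of $o_{h+1}\in\{0,\pm1\}^{\mathcal V}$ are independent, with
$$\Pr(o_{h+1}(v)=\pm1)=q(v,u_h)\pm\gamma\,\theta_{h,j_h,v}.$$
The summary is $z_h=\frac14e_{j_h}\otimes(1,u_h,\|u_h\|_2^2)$, padded with zeros.

**Dynamics.** The endogenous states are $\mathcal V\cup\{\top,\bot\}$, and the actions are $\pm1$. The states $\top,\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. For $v\in\mathcal V$, put $f(v,a)=(v,a)$. On input $(j,u,o)$, the successor of $(v,a)$ is $u$ if $o(v)=0$, is $\top$ if $o(v)=a$, and is $\bot$ otherwise. Let $y_0$ be any pair $(v,a)$, so that $x_1=u_1$.

Use indicator features, with all post-decision states as anchors. Then $N=L=d=2|\mathcal V|+2\le16H+2$. For every policy and $h<H$,
$$U_h^\pi((v,a),z_h)=\big(q(v,u_h)+\gamma a\,\theta_{h,j_h,v}\big)(H-h)+\big(1-2q(v,u_h)\big)c_h^\pi,$$
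where $c_h^\pi=\mathbb E\,V_{h+1}^\pi(u_{h+1},z_{h+1})$ is a constant by backward induction. This expression is linear in $z_h$ with coefficients $O(H)$, as are the values at $\top$ and $\bot$. So both assumptions hold.

**Information.** At most $26k^2$ grid points lie at $\ell_\infty$-distance $k/I$ from a given $v$. Hence
$$\frac1{|\mathcal V|}\sum_u\frac1{q(v,u)}\le\frac1{I^3}\Big(4H+\sum_{k=1}^{I-1}26k^2\cdot\frac{12I^2}{k^2}\Big)\le316.\tag{12}$$
Flipping $\theta_{h,j,v}$ changes only the law of $o_{h+1}(v)$, and only when $j_h=j$. The conditional KL divergence is then
$$2\gamma\log\frac{q+\gamma}{q-\gamma}\le\frac{8\gamma^2}q.$$
By (12), $K$ traces have divergence at most $2528K\gamma^2/m'<1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

**Regret.** Draw the signs uniformly. The event $x_h\in\mathcal V$ depends only on $\xi_{1:h}$, and has probability $(1-1/(2H))^{h-1}\ge1/2$. On this event $x_h=u_h$, the optimal action is $\theta_{h,j_h,u_h}$, and the other action loses $2\gamma(H-h)$.

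The law of the current prefix $\xi_{1:h}$ does not involve the stage-$h$ signs. By the two-point testing bound, the learner therefore errs with probability at least $1/4$ given that prefix. By (1), the average regret is at least
$$K\sum_{h<H}\frac12\cdot\frac14\cdot2\gamma(H-h)=\frac{H(H-1)}{640}\sqrt{m'K}.$$

Finally, the process with $\gamma=0$ is a reference sampler that does not depend on the signs. By (12) and the symmetry of $q$, its ratio is at most
$$\max_u\prod_v\Big(1+\frac\gamma{q(v,u)}\Big)\le e^{316\gamma|\mathcal V|}\le e^{32}.\qquad∎$$

### C.2 Proof of Theorem 4

The construction hides a sequence of actions that leads to the reward. Any other choice can recover only through rare inputs. These recoveries make the values exactly linear, but they are unlikely to occur in $K$ traces.

**States and features.** Let $q$ be a large prime, $d=q^3$ and $S=\lfloor\sqrt q\rfloor$. All limits are as $q\to\infty$ with $p$ fixed. The actions are $[q]$. At stages $h<H$, the state space $\mathcal X$ is the set of polynomials over $\mathbb F_q$ of degree below $4H$. Thus $|\mathcal X|=q^{4H}$, and two distinct graphs share fewer than $4H$ points. This is the set system of Kautz and Singleton (1964).

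Put $f(x,a)=(x,a)$ and
$$\phi(x,a)=q^{-1}\,e_a\otimes\mathbf 1_{\operatorname{graph}(x)}\in\mathbb R^d.$$
At stage $H$ the state is $\top$ or $\bot$, and the features are zero. The only nonzero reward is $1$, at $\top$. Take as anchors a maximum-volume basis of the span of the features. Cramer's rule gives $|\alpha_i|\le1$, so $L=N\le d$.

**Random instance.** For each $h<H$, draw an action $a_h^\star$ and a list $v_h(1),\dots,v_h(S)$ of states, all uniformly and independently. Define a score $c$ as follows:

- $c(y_0)=q$.
- At stage $h$, $c(x,a)=0$ if $a\ne a_h^\star$.
- $c(x,a_h^\star)$ is the number of points of $\operatorname{graph}(x)$ that lie on the graph of some $v_h(j)$.

So $c(x,a_h^\star)=q$ for listed $x$, and $c(x,a_h^\star)\le4HS$ for unlisted $x$.

Let $\Omega=\mathcal X\times[S]$ and $|\Xi|=q^H|\Omega|$. For each stage, partition $\Xi$ uniformly at random into $q^H$ numbered classes of equal size. Let $i_h(\xi)$ be the class of $\xi$. The inputs are independent, and $\xi_h$ is uniform on classes $1,\dots,q$. Set $z_h=1$.

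For each stage, each $y$ and each class, draw an independent uniform bijection from that class to $\Omega$. Write $(x',j)$ for the image of $\xi$. For $h<H$, define
$$g(y,\xi)=\begin{cases}v_h(j)&i_h(\xi)\le c(y),\\x'&\text{otherwise.}\end{cases}$$
At stage $H$, return $\top$ in the first case and $\bot$ in the second.

In every instance, the next-state law from $y$ is a mixture of two fixed laws, with weights $c(y)/q$ and $1-c(y)/q$. At stages $1\le h<H$, these weights are sums of complementary sets of coordinates of $\phi(y)$. Since all values lie in $[0,1]$, Assumption 1 holds with $B=1$. Playing $a_1^\star,\dots,a_{H-1}^\star$ always reaches $\top$, so $J(\pi^\star)=1$.

**Part 2.** The uniform law on $\Xi$ is a reference sampler with $\Gamma=q^{H-1}$, and any learner can simulate it. Here $\iota=O_p(\log d)$, so the proof of Theorem 1(a) gives regret $O_p(\sqrt K\log d)$.

**Part 1.** Give the learner all $K$ traces in advance, and count real transitions as evaluations of $g$. There are then at most $R=2q^{3p}$ evaluations, which we call *queries*. We show that, with probability $1-o(1)$, no query returns $\top$.

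*Step 1: independent values.* Replace the bijections by functions with independent uniform values in $\Omega$. Couple sampling with and without replacement along the queries. This changes the law of the interaction by at most $R^2/|\Omega|=o(1)$ in total variation.

*Step 2: marked queries.* We mark certain queries, whether or not the learner makes them. Mark $(y_0,\xi)$ for each observed stage-1 input $\xi$. Recursively, mark the stage-$(h+1)$ query $((x,a_h^\star),\xi)$ if $x$ answers a marked stage-$h$ query and $\xi$ was observed at stage $h+1$.

Each stage has at most $K^H$ marked queries. They have score $q$, so before stage $H$ they return listed states. Let the marked queries of each stage draw their indices $j$ without replacement. This changes the law by at most $HK^{2H}/S=O_p(q^{2/5-1/2})=o(1)$.

*Step 3: an uninformative simulator.* Define $g'$ as follows. Before stage $H$, it returns $v_h(j)$ on marked queries and $x'$ on all others. At stage $H$, it always returns $\bot$.

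Generate the stages in order. The marked queries of a stage are determined before its list is drawn, and they use distinct list entries. Consequently, the entries of $g'$ before stage $H$ are i.i.d. uniform on $\mathcal X$. They are independent of the secret actions, the partitions and the traces. Given all of these, the unused list entries are still uniform.

The simulators $g$ and $g'$ agree on a query unless one of the following holds:

1. Its input was not observed at that stage and has class at most $q$.
2. Its input was observed at that stage and has class at most $4HS$.
3. Its state equals an unused list entry.
4. It is a marked stage-$H$ query.

Indeed, disagreement on an unmarked query requires $i_h(\xi)\le c(y)$. If cases 1 and 2 fail, then the input was observed and $c(y)>4HS$. The query is unmarked, so $y\ne y_0$. Hence $y$ consists of a listed state and the secret action. That state answers no marked query, which gives case 3.

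*Step 4: each case is unlikely.* Run the learner against $g'$. Its queries depend only on $g'$, the traces and its own randomness.

Given the traces, an unobserved input has class at most $q$ with probability at most $q^{1-H}$. So case 1 has probability at most $Rq^{1-H}=2/q$. Case 2 has probability at most $KH\cdot4HS/q=o(1)$. Case 3 has probability at most $RS/|\mathcal X|=o(1)$.

For case 4, expand the tree of $g'$ from $y_0$, using all actions and all distinct observed inputs. Each level has at most $(qK)^H$ nodes. The states within each level before $H$ are distinct, except with probability $H(qK)^{2H}/|\mathcal X|=o(1)$. When they are distinct, each stage-$H$ query is marked for at most one of the $q^{H-1}$ secret sequences. The secret sequence is independent of the queries and of $g'$. So case 4 has probability at most $Rq^{1-H}+o(1)=o(1)$.

The runs against $g$ and $g'$ therefore coincide with probability $1-o(1)$, and in that event the learner earns nothing. The regret averaged over instances is $(1-o(1))K$, with an error term that does not depend on the learner. For all large primes $q$, some instance thus has regret at least $K/2$. ∎
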